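# Multi-instance Deep AUC Maximization at Low Temperature: Tight Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many network evaluations are needed for deep AUC maximization (DAM) in multi-instance learning with smoothed-max pooling. For $n$ bags of at most $N$ instances, the MIDAM algorithm of Zhu et al. (2023) finds an $\epsilon$-stationary point with $O(n\epsilon^{-4})$ evaluations, and the hidden constant is exponential in the inverse temperature $1/\tau$. Variance reduction improves the power of $\epsilon$, but the resulting bounds still grow at least linearly in $1/\tau$. Under the same assumption and stationarity measure, we prove the bound
$$\tilde O\big(\min\{N,e^{1/\tau}\}\,(\epsilon^{-4}+\epsilon^{-2}\log^3(2+1/\tau))\big),$$
which is independent of the number of bags and of the dimension. The method extends to exact max pooling. A lower bound against all randomized algorithms shows that the complexity at low temperature is $\tilde\Theta(N\min\{n,\epsilon^{-2}\}\epsilon^{-2})$. Our main algorithm solves non-convex subproblems that use no network evaluations but may take exponential time. We also give a polynomial-time method whose evaluation count grows only as $\tau^{-1/2}$.

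## 1. Introduction

Deep AUC maximization trains a network on a min-max surrogate of the area under the ROC curve, and is widely used for imbalanced classification (Ying et al., 2016; Yuan et al., 2021). In multi-instance learning (MIL), a label belongs to a bag of instances, such as the slices of a scan. A bag is positive when one of its instances is positive, so its natural score is the largest instance score. Smoothed-max pooling with temperature $\tau$ approximates this maximum to within $\tau\ln N$.

Zhu et al. (2023) gave a convergence guarantee for multi-instance DAM. Their algorithm samples $S_\pm$ of the $D_\pm$ bags of each class, and $B$ instances of each sampled bag. It finds an $\epsilon$-stationary point in $O(\max\{D_+/S_+,D_-/S_-\}\epsilon^{-4}/B)$ iterations. With the best batch sizes, this amounts to $O(n\epsilon^{-4})$ instance evaluations, where $n=D_++D_-$.

However, this guarantee deteriorates as the pooling approaches the maximum. Its constants include bounds on $\exp(\phi/\tau)$, where $\phi$ is the instance score. Pooling whole bags avoids the exponential factor, but smooth methods then pay for a smoothness constant of order $1/\tau$. Methods for weakly convex problems do not remove this factor. The two classes enter the loss with opposite signs, so the weak convexity constant can also be of order $1/\tau$.

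We address this by (i) linearizing the network while keeping the pooling operator intact, which gives local models whose accuracy does not degrade as $\tau\to0$, and (ii) minimizing these models over nested balls, halving the radius each time. Our contributions are as follows.

- We bound the number of evaluations needed to make the gradient small, with only polylogarithmic growth as $\tau\to0$ and no dependence on $n$ (Theorem 1). The method also handles max pooling (Corollary 1).
- We prove a lower bound that matches at low temperature (Theorem 2). The match is up to constants when $n\le\epsilon^{-2}$, and up to logarithms otherwise.
- We give a polynomial-time method whose evaluation count has dependence $\tau^{-1/2}$ (Proposition 1).

**Table 1.** Order of the number of instance evaluations for $\tau\le1$, with $\kappa=\min\{N,e^{1/\tau}\}$ and $\ell=\log(2+1/\tau)$. The second and third rows are general compositional rates, with the constants of smoothed-max pooling inserted.

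| Method | Evaluations |
|---|---|
| MIDAM (Zhu et al., 2023) | $e^{\Theta(1/\tau)}\,n\epsilon^{-4}$ |
| MSVR (Jiang et al., 2022; 2026) | $e^{\Theta(1/\tau)}\min\{n\epsilon^{-3},\,n\sqrt N\epsilon^{-2}\}$ |
| Whole bags with nested variance reduction (Zhang & Xiao, 2021) | $\tau^{-1}N\min\{\epsilon^{-3},\,\sqrt n\,\epsilon^{-2}\}$ |
| **Theorem 1** | $\min\{\tilde O(\kappa(\epsilon^{-4}+\ell^3\epsilon^{-2})),\ nN(\epsilon^{-2}+\ell)\}$ |
| **Theorem 2** (lower bound) | $N\min\{n,\epsilon^{-2}\}/(\epsilon^2+\tau\ln N)$ |

## 2. Related Works

We review the closest guarantees and the sources of the techniques we use.

**Compositional optimization.** The analysis of MIDAM builds on finite-sum coupled compositional optimization (Wang & Yang, 2022). Faster rates for this class and its relatives come from block-wise variance reduction (Jiang et al., 2022; 2026), extrapolation (He & Kasiviswanathan, 2023) and multilevel Monte Carlo (Y. Hu et al., 2024). Some of these rates are free of $n$, but they all depend on the smoothness of the composition. Q. Hu et al. (2023) treat weakly convex compositions, including multi-instance partial AUC. Wei et al. (2026) study the exponential constants of log-sum-exp losses in the convex case.

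**Model-based and non-smooth optimization.** Linearizing only the inner map is the prox-linear idea (Lewis & Wright, 2016; Drusvyatskiy & Paquette, 2019). The work closest to our first stage is Cartis et al. (2020). They allow a non-convex outer function and, as we do, count evaluations without charging for the subproblems. Their criterion is a small model decrease on a ball. Such criteria place an approximately stationary point nearby (Drusvyatskiy et al., 2021), but do not bound the gradient at the output uniformly in $\tau$.

Our second stage locates that nearby point. It is an algorithmic form of the variational principles of Ekeland (1974) and Borwein & Preiss (1987), and it resembles recursive regularization (Allen-Zhu, 2018). For general Lipschitz functions, getting near an approximately stationary point has no dimension-free complexity (Kornowski & Shamir, 2022). The weaker Goldstein criterion at radius $\delta$ costs $O(\delta^{-1}\epsilon^{-3})$ (Cutkosky et al., 2023).

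**Estimation and lower bounds.** Sabato & Tishby (2012) showed that the sample complexity of MIL grows only polylogarithmically with the bag size. We apply the same covering idea to linearized networks. Estimating a logarithm through its power series is a known debiasing device; see Chopin et al. (2024).

Our hard instance uses the chain principle of Carmon et al. (2020) and Arjevani et al. (2023), and hides information in a random component as in Carmon et al. (2021). For smooth finite sums the optimal factor is $\sqrt n$ (Peng et al., 2026). We obtain a factor $n$ by storing one bit of a key in each bag.

## 3. Preliminaries

**Notations.** There are $n$ bags $\mathcal X_i$, each with at most $N$ instances. We write $\hat{\mathbb E}_+$ and $\hat{\mathbb E}_-$ for averages over the positive and the negative bags. The score of an instance $x$ is $\phi(w;x)\in[0,1]$, with $w\in\mathbb R^d$. An *evaluation* returns $\phi(w;x)$ and $\nabla\phi(w;x)$ for a chosen $w$ and $x$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(w,r)$ is a closed ball.

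**Smoothed-max pooling.** The score of bag $i$ is
$$h_i(w)=\tau\ln\Big(\frac1{|\mathcal X_i|}\sum_{x\in\mathcal X_i}e^{\phi(w;x)/\tau}\Big)\in[0,1].$$

**Deep AUC maximization.** Fix a margin $c\in(0,1]$ and a closed interval $\Omega\supseteq[0,c]$. After maximizing over the dual variable, the objective of Zhu et al. (2023) is
$$\Phi(w,a,b)=\hat{\mathbb E}_+(h_i-a)^2+\hat{\mathbb E}_-(h_i-b)^2+q\big(c+\hat{\mathbb E}_-h_i-\hat{\mathbb E}_+h_i\big).$$
Here $q(u)=\max_{\alpha\in\Omega}(\alpha u-\alpha^2/2)$, and $q'$ is the projection onto $\Omega$. Define
$$M(w)=\big(\hat{\mathbb E}_+h_i,\ \hat{\mathbb E}_-h_i,\ \hat{\mathbb E}_+h_i^2+\hat{\mathbb E}_-h_i^2\big),\qquad R(M)=M_3-M_1^2-M_2^2+q(c+M_2-M_1),$$
and $\Psi=R\circ M$. Then
$$\Phi(w,a,b)=\Psi(w)+(a-M_1(w))^2+(b-M_2(w))^2. \tag{1}$$
The function $\Psi$ is the sum of two variances of $[0,1]$-valued quantities and a term in $[0,2]$. Hence $0\le\Psi\le3$.

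## 4. Multi-instance DAM at Low Temperature

A move of length $\tau$ can change the pooling weights by a constant amount, so a gradient estimate is useful only over a short distance. The instance scores vary much more slowly. We therefore estimate the increments of $\Psi$ on a whole ball. We first describe the estimators and then the algorithm.

### 4.1. Debiased Stochastic Pooling and Local Models

For $u\in[0,1]^B$, define
$$\mathcal P_B(u)=1-\tau\sum_{k=1}^B\frac1k\prod_{j=1}^k\big(1-e^{(u_j-1)/\tau}\big).$$

**Lemma 1.** *The function $\mathcal P_B$ takes values in $[0,1]$ and is $(1+\ln B)$-Lipschitz for $\|\cdot\|_\infty$. If $u$ lists the scores of $B$ independent uniform draws from $\mathcal X_i$, then $\mathbb E\,\mathcal P_B(u)=\psi(h_i(w))$ for a smooth function $\psi$. On $[0,1]$, this function satisfies $1-\rho\le\psi'\le1$ and $|\psi(h)-h|\le\rho$, where $\rho=\exp(-Be^{-1/\tau})$.*

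If $N>B$, we pool a sampled bag by $\mathcal P_B$ and set $\tilde h_i=\psi(h_i)$. Otherwise we pool it exactly and set $\tilde h_i=h_i$. Let $B_*=\min\{N,B\}$ and $\Lambda=1+\ln B_*$. In both cases the pooling is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Define $\tilde M$ and $\tilde\Psi=R\circ\tilde M$ with $\tilde h_i$ in place of $h_i$. Again $0\le\tilde\Psi\le3$.

A *sample* $\xi$ consists of a uniform positive bag, a uniform negative bag, and the instances for two independent poolings of each. It costs at most $4B_*$ evaluations. Given a center $w$ and a displacement $v$, give each instance the score
$$\Pi_{[0,1]}\big(\phi(w;x)+\langle\nabla\phi(w;x),v\rangle\big). \tag{2}$$
Let $\hat h_+,\hat h_+',\hat h_-,\hat h_-'$ be the four pooled values, and put
$$A_\xi(v)=(\hat h_+,\ \hat h_-,\ \hat h_+\hat h_+'+\hat h_-\hat h_-').$$
From $S$ fresh samples we form the *local model*
$$\hat M(v)=\frac1S\sum_{s=1}^SA_{\xi_s}(v),\qquad \mathsf m(v)=R(\hat M(v))-R(\hat M(0)).$$
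The sample size $S$ is determined by an accuracy parameter through (3) below.

In the *full-pass variant*, $\hat M(v)$ is instead the vector $M$ computed from all bags, with exact pooling of the scores (2). In this variant we set $\tilde h_i=h_i$ and $\Lambda=1$.

### 4.2. The Two-Stage Algorithm

**Algorithm 1.** Input: a point $w$ and parameters $\zeta,r_0,T,K$. Put $r_k=2^{-k}r_0$, $e_k=\zeta(1/K+2^{-k})$ and $\lambda_k=30e_k$.

1. *Descent.* Repeat at most $T$ times:
   - Build a model $\mathsf m$ at $w$ with accuracy $\zeta$.
   - Find $v$ that minimizes $\mathsf m$ over $\mathbb B(0,r_0)$ to within $\zeta r_0$.
   - If $\mathsf m(v)\le-3\zeta r_0$, set $w\leftarrow w+v$. Otherwise leave the loop.
2. *Localization.* Set $w_0=w$. For $k=0,\dots,K-1$:
   - Build a model $\mathsf m_k$ at $w_k$ with accuracy $\zeta/K$.
   - Let $w_{k+1}$ minimize $\mathsf m_k(u-w_k)+\sum_{j\le k}\lambda_j\|u-w_j\|$ over $u\in\mathbb B(w_k,r_k)$ to within $e_kr_k$.
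3. Build a model at $w_K$ with accuracy $\zeta$, and return $(w_K,\hat M_1(0),\hat M_2(0))$.

The penalties keep each ball inside the previous one. Their slopes add up to $O(\zeta)$, so they change the stationarity condition only slightly.

**Computational Costs:** A model costs at most $4SB_*$ evaluations, or $nN$ in the full-pass variant. Instances can be backpropagated one at a time, and their gradients are stored. The subproblems need no further evaluations. Each can be solved by searching a finite net in the span of the stored gradients and the vectors $w_j-w_k$. This search can take exponential time, so Theorem 1 bounds evaluations only.

## 5. Convergence Analysis

**Approach of Analysis.** We show that $\tilde O(\epsilon^{-2})$ samples give a model with error $O(\epsilon r)$ on a ball of any radius $r=O(\epsilon)$. The descent stage needs $\tilde O(\epsilon^{-2})$ such models. The localization stage then approaches an approximately stationary point at a linear rate. The smoothness of $\Psi$ is used only to decide when to stop, which is why it enters through a logarithm.

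**Definition 1.** A point $(w,a,b)$ is *$\epsilon$-stationary* if $\|\nabla\Phi(w,a,b)\|\le\epsilon$.

We use the smoothed-max assumption of Zhu et al. (2023).

**Assumption 1.** There are $C,L\ge1$ such that $\phi(w;x)\in[0,1]$, $\|\nabla\phi(w;x)\|\le C$ and $\|\nabla^2\phi(w;x)\|\le L$ for all $w$ and $x$.

For $\epsilon,p\in(0,1)$, let $L_\tau=12(L+C^2+C^2/\tau)$ and choose
$$B=\Big\lceil e^{1/\tau}\ln\frac{100C}\epsilon\Big\rceil,\quad \zeta=\frac\epsilon{600},\quad r_0=\frac{\zeta}{20\Lambda(L+C)},\quad T=\Big\lfloor\frac3{\zeta r_0}\Big\rfloor+1,\quad K=\lceil\log_2L_\tau\rceil .$$
With $p'=p/(T+K+1)$ and a large absolute constant $c_*$, a model of accuracy $\zeta'\le\zeta$ uses
$$S=\Big\lceil c_*\Big(\frac{\Lambda C}{\zeta'}\Big)^2\ln^3\frac{\Lambda CB_*}{\zeta'p'}\Big\rceil \tag{3}$$
samples. Recall that $\kappa=\min\{N,e^{1/\tau}\}$ and $\ell=\log(2+1/\tau)$. Constants in upper bounds may depend on $C$ and $L$. The notation $\tilde O$ also hides powers of $\log(2\kappa\ell/(\epsilon p))$.

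**Theorem 1.** *Under Assumption 1, for every $\tau>0$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $1-p$, using*
$$\tilde O\big(\kappa\,(\epsilon^{-4}+\ell^3\epsilon^{-2})\big)$$
*evaluations. The full-pass variant always returns such a point, using $O(nN(\epsilon^{-2}+\ell))$ evaluations.*

**Remark:** Up to logarithms, this improves the evaluation bound of Zhu et al. (2023) at every temperature. It removes the factor $n$ and caps the exponential factor at $N$. For $\tau<\epsilon$, it improves on the whole-bag rates in Table 1 by a factor of at least $\epsilon/\tau$, again up to logarithms. At constant temperature, the known $\epsilon^{-3}$ rates remain better in $\epsilon$.

**Corollary 1.** *Under Assumption 1, replace smoothed-max pooling by any $[0,1]$-valued pooling that is $1$-Lipschitz for $\|\cdot\|_\infty$, such as the maximum, a top-$k$ average or the median. Let $\delta\in(0,1]$, pool exactly, and take $K=\lceil\log_2(2/\delta)\rceil$. With probability at least $1-p$, the output $w_K$ is within $\delta$ of a point $w^*$ such that*
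$$\Psi(u)\ge\Psi(w^*)-\epsilon\|u-w^*\|\quad\text{for all }u\text{ near }w^*.$$
*The evaluation bounds of Theorem 1 hold with $\kappa=N$ and $\ell=K$.*

The next theorem places no restriction on running time, memory or query points.

**Theorem 2.** *There is $c_0>0$, depending only on the margin $c$, with the following property. Let $n,N\ge2$ be even, and suppose that*
$$\epsilon^2+\tau\ln N\le c_0,\qquad \ln N\le c_0\min\{n,\epsilon^{-2}\}.$$
*In a sufficiently large dimension, consider any randomized algorithm that makes at most*
$$c_0\,\frac{N\min\{n,\epsilon^{-2}\}}{\epsilon^2+\tau\ln N}$$
*evaluations. There is a problem on which it returns an $\epsilon$-stationary point with probability less than $1/3$. This problem has $n/2$ bags of size $N$ in each class and satisfies Assumption 1 with $C=L=1$.*

**Remark:** Under these conditions, if $\exp(-\epsilon^{-2/3})\le\tau\le\epsilon^2/\ln N$, the evaluation complexity is
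$$\Theta(nN\epsilon^{-2})\ \text{ for }n\le\epsilon^{-2},\qquad\tilde\Theta(N\epsilon^{-4})\ \text{ for }n\ge\epsilon^{-2}.$$
So neither the $\sqrt n$ factor nor the $\epsilon^{-3}$ rate of variance reduction can hold uniformly in $\tau$. Taking $\ln N$ close to $c_0/(2\tau)$ also shows that a bound which is free of $N$ and polynomial in $n$ and $1/\epsilon$ must contain a factor $e^{\Omega(1/\tau)}$.

Part of the improvement is available in polynomial time.

**Proposition 1.** *Under Assumption 1 with $\tau\le1$, a deterministic method finds an $\epsilon$-stationary point using $O(nN(\epsilon^{-2}+\tau^{-1/2}\epsilon^{-3/2}))$ evaluations and $O(nNd\,\tau^{-1}\epsilon^{-2})$ further operations.*

The appendices contain all proofs.

## 6. Conclusions

We have shown that lowering the pooling temperature costs only polylogarithmically many more network evaluations in multi-instance DAM, and we have determined the complexity at low temperature. Two questions remain open. Our bounds do not match for $\tau\gg\epsilon^2$, and we do not know whether a polynomial-time method can attain Theorem 1. We claim no improvement for attention-based pooling, which Zhu et al. (2023) also treat.

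## A. Technical Lemmas

**Proof of Lemma 1.** Put $z_j=e^{(u_j-1)/\tau}\in[e^{-1/\tau},1]$. Since $\tau\sum_{k\ge1}(1-e^{-1/\tau})^k/k=1$, we have $\mathcal P_B\in[0,1]$. The partial derivatives of $\mathcal P_B$ are non-negative, and their sum is
$$\sum_{k\le B}\frac1k\sum_{j\le k}z_j\prod_{l\le k,\ l\ne j}(1-z_l).$$
The inner sum is the probability of exactly one success in $k$ independent trials. The total is therefore at most $1+\ln B$.

For a uniform draw from $\mathcal X_i$, $\mathbb Ez_j=e^{(h_i-1)/\tau}$. By independence,
$$\psi(h)=1-\tau\sum_{k\le B}\frac{(1-e^{(h-1)/\tau})^k}{k}.$$
Thus $\psi(1)=1$ and $\psi'(h)=1-(1-e^{(h-1)/\tau})^B\in[1-\rho,1]$. Integration gives $|\psi(h)-h|\le\rho$. ∎

**Lemma 2.** *Let $h_i'$ be differentiable functions with $\|\nabla h_i'\|\le C$, and let $\Psi'$ be built from them as $\Psi$ is built from the $h_i$. At every point,*
$$\|\nabla\Psi'-\nabla\Psi\|\le12C\max_i|h_i'-h_i|+8\max_i\|\nabla h_i'-\nabla h_i\|.$$
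*In particular, $\nabla\Psi$ is $L_\tau$-Lipschitz and $\|\nabla\tilde\Psi-\nabla\Psi\|\le20C\rho\le\epsilon/5$.*

*Proof.* With $\alpha=q'(c+M_2-M_1)$,
$$\nabla\Psi=\hat{\mathbb E}_-[(\alpha+2(h_i-M_2))\nabla h_i]-\hat{\mathbb E}_+[(\alpha-2(h_i-M_1))\nabla h_i].$$
Each scalar coefficient has absolute value at most $4$. It changes by at most $6\max_i|h_i'-h_i|$ when $h$ is replaced by $h'$. This proves the inequality.

Let $\pi$ be the softmax distribution on bag $i$. Then $\nabla h_i=\mathbb E_\pi\nabla\phi$ and $\nabla^2h_i=\mathbb E_\pi\nabla^2\phi+\mathrm{Cov}_\pi(\nabla\phi)/\tau$. Their norms are at most $C$ and $L+C^2/\tau$. The last two claims follow by taking $h_i'=h_i(\cdot+v)$ and $h_i'=\tilde h_i$, respectively. ∎

The next two lemmas use only three facts about the pooling: it is $\Lambda$-Lipschitz, it is $[0,1]$-valued, and $\tilde h_i$ is $C$-Lipschitz.

**Lemma 3.** *Fix $w$ and $r>0$, and build a model of accuracy $\zeta'$ at $w$. With probability at least $1-p'$,*
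$$\|\hat M(0)-\tilde M(w)\|_\infty\le\frac{\zeta'}{64C},$$
$$\sup_{\|v\|\le r}\big\|\hat M(v)-\hat M(0)-\tilde M(w+v)+\tilde M(w)\big\|_\infty\le\frac{\zeta'r}{20}+2\Lambda Lr^2.$$
*In the full-pass variant both bounds always hold.*

*Proof.* Each coordinate of $A_\xi$ is $4\Lambda$-Lipschitz in the scores for $\|\cdot\|_\infty$. The score (2) differs from $\phi(w+v;x)$ by at most $Lr^2/2$. Therefore
$$\mathbb E\hat M(0)=\tilde M(w),\qquad\|\mathbb E\hat M(v)-\tilde M(w+v)\|_\infty\le2\Lambda Lr^2.$$
The same estimate settles the full-pass variant.

For the sampling error we use two standard results, where $\lesssim$ hides absolute constants.

- *Dual Sudakov inequality* (Ledoux & Talagrand, 1991, §3.3). Let $|\cdot|_*$ be a seminorm and $g$ a standard Gaussian vector. The Euclidean unit ball has a cover by $\mathcal N$ sets of $|\cdot|_*$-diameter at most $u$, with $\ln\mathcal N\lesssim(\mathbb E|g|_*)^2/u^2$.
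- *Truncated Dudley bound* (Srebro et al., 2010). Suppose a function class is bounded by $b$ and has empirical $L_2$ covering numbers $\mathcal N(u)$ on $S$ points. For $0<u_0\le b$, its empirical Rademacher complexity is $\lesssim u_0+S^{-1/2}\int_{u_0}^b\sqrt{\ln\mathcal N(u)}\,du$.

Let $f_v(\xi)$ be one coordinate of $A_\xi(v)-A_\xi(0)$. For $\|v\|\le r$ we have $|f_v|\le b:=4\Lambda Cr$.

Given the samples, let $|v|_*=\max_x|\langle\nabla\phi(w;x),v\rangle|$, where $x$ ranges over the at most $4SB_*$ sampled instances. Then $\mathbb E|g|_*\le C\sqrt{2\ln(8SB_*)}$, and $|f_v-f_{v'}|\le4\Lambda|v-v'|_*$ on every sample. Hence $\ln\mathcal N(u)\lesssim b^2\ln(8SB_*)/u^2$.

Apply symmetrization, the Dudley bound with $u_0=b/\sqrt S$, and the bounded differences inequality. With probability at least $1-p'/2$, all three coordinates satisfy
$$\sup_{\|v\|\le r}\Big|\frac1S\sum_sf_v(\xi_s)-\mathbb Ef_v\Big|\lesssim\frac{\Lambda Cr}{\sqrt S}\Big(\ln^{3/2}(8SB_*)+\sqrt{\ln(12/p')}\Big).$$
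By (3), this deviation is at most $\zeta'r/20$ when $c_*$ is large. Hoeffding's inequality gives the bound on $\hat M(0)$ with probability at least $1-p'/2$. ∎

**Lemma 4.** *If $32Cr\le1$ and the bounds of Lemma 3 hold, then for all $\|v\|\le r$,*
$$|\mathsf m(v)-\tilde\Psi(w+v)+\tilde\Psi(w)|\le(\zeta'+20\Lambda Lr)\,r.$$

*Proof.* All moment vectors lie in $[0,1]^2\times[0,2]$. On this set, $\|\nabla R\|_1\le9$ and $\|\nabla R(M)-\nabla R(M')\|_1\le8\|M-M'\|_\infty$.

Put $D=\tilde M(w+v)-\tilde M(w)$, $E=\hat M(v)-\hat M(0)-D$ and $E_0=\hat M(0)-\tilde M(w)$. Then $\|D\|_\infty\le4Cr$. Write each of the two increments of $R$ as an integral along a segment. Their difference is at most
$$9\|E\|_\infty+8(\|E_0\|_\infty+\|E\|_\infty)\|D\|_\infty\le10\|E\|_\infty+32Cr\|E_0\|_\infty .$$
Inserting the bounds of Lemma 3 proves the claim. ∎

## B. Proof of Theorem 1 and Corollary 1

Each model uses fresh samples. With probability at least $1-p$, Lemmas 3 and 4 therefore apply to all models, of which there are at most $T+K+1$. We work on this event. A descent model has error at most $2\zeta r_0$, and $\mathsf m_k$ has error at most $e_kr_k$ on its ball.

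**Descent.** Each accepted step lowers $\tilde\Psi$ by at least $\zeta r_0$. Since $\tilde\Psi\in[0,3]$, one of the first $T$ steps is rejected. At that step $\min\mathsf m\ge-4\zeta r_0$, so
$$\tilde\Psi(w_0)\le\min_{\mathbb B(w_0,r_0)}\tilde\Psi+6\zeta r_0. \tag{4}$$

**Localization.** Let $\mathbb B_k=\mathbb B(w_k,r_k)$ and $\Psi_k=\tilde\Psi+\sum_{j<k}\lambda_j\|\cdot-w_j\|$. We claim that
$$\Psi_k(w_k)\le\min_{\mathbb B_k}\Psi_k+12e_kr_k\qquad(0\le k\le K). \tag{5}$$
For $k=0$ this follows from (4). Assume it for some $k<K$. The model error and the subproblem tolerance give
$$\Psi_{k+1}(w_{k+1})\le\min_{\mathbb B_k}\Psi_{k+1}+3e_kr_k. \tag{6}$$
Compare with the point $w_k$ in (6), and then use (5):
$$\Psi_k(w_{k+1})+\lambda_k\|w_{k+1}-w_k\|\le\Psi_k(w_k)+3e_kr_k\le\Psi_k(w_{k+1})+15e_kr_k .$$
Thus $\|w_{k+1}-w_k\|\le r_k/2$, and so $\mathbb B_{k+1}\subseteq\mathbb B_k$. Since $e_kr_k\le4e_{k+1}r_{k+1}$, inequality (6) implies (5) for $k+1$.

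Let $w^*$ minimize $\Psi_{K+1}$ over $\mathbb B_K$. Comparing with $w_K$ and using (5) gives $\lambda_K\|w^*-w_K\|\le12e_Kr_K$. Hence $w^*$ is in the interior of $\mathbb B_K$. The penalty terms have total Lipschitz constant $\sum_{k=0}^K\lambda_k\le120\zeta=\epsilon/5$. It follows that
$$\tilde\Psi(u)\ge\tilde\Psi(w^*)-\tfrac\epsilon5\|u-w^*\|\qquad\text{for all }u\in\mathbb B_K. \tag{7}$$
No smoothness of the pooling has been used so far. In the setting of Corollary 1 we have $\tilde\Psi=\Psi$ and $r_K\le\delta$, so (7) proves its stationarity claim.

**The gradient at the output.** For smoothed-max pooling, (7) gives $\|\nabla\tilde\Psi(w^*)\|\le\epsilon/5$. We also have $L_\tau r_K\le r_0\le\epsilon/5$. Lemma 2 then yields $\|\nabla\Psi(w_K)\|\le3\epsilon/5$.

The returned $a$ and $b$ differ from $M_1(w_K)$ and $M_2(w_K)$ by at most $\zeta/(64C)+\rho\le\epsilon/(90C)$. By (1),
$$\|\nabla\Phi(w_K,a,b)\|\le\frac{3\epsilon}5+4C\big(|a-M_1|+|b-M_2|\big)\le\epsilon .$$

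**Counting.** We have $T=O(\Lambda\epsilon^{-2})$, $K=O(\ell)$ and $B_*=\tilde O(\kappa)$. The descent models and the final model cost $\tilde O(\kappa\epsilon^{-2})$ evaluations each. The $K$ localization models cost $\tilde O(\kappa K^2\epsilon^{-2})$ each. In the full-pass variant, $\Lambda=1$ and every model costs at most $nN$. Summing gives the stated bounds, and the same count applies to Corollary 1. ∎

## C. Proof of Theorem 2

The hard problem has $T$ stages. Each stage is locked by a key of $m$ bits, and each bit is stored in one unknown instance of a bag. The symbols introduced below are local to this appendix.

### C.1. Construction

Let $\Gamma$ be smooth, with $0\le\Gamma'\le2$, $\Gamma=0$ on $(-\infty,0]$ and $\Gamma=1$ on $[1,\infty)$. Put $\chi(u)=\Gamma(4u)\Gamma(4-4u)$. This function vanishes outside $(0,1)$, equals $1$ on $[1/4,3/4]$, and has $|\chi'|\le8$. Fix
$$\eta=2^{-15},\qquad A=2^{38},\qquad\beta=\frac c{128},\qquad c_1=\frac c{256\cdot3001A}.$$
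Let $6\tau\ln N\le\gamma\le c_1$, and let $m\le n/2$ and $d_0$ be positive integers. All three are chosen later. Set $T=\lfloor c_1/\gamma\rfloor$ and $\omega=\min\{1,\sqrt{\gamma m}\}$. Note that $\gamma\le\beta/100$.

Write $w=(z_1,\dots,z_T,y)$ with $z_t\in\mathbb R^{d_0}$ and $y\in\mathbb R^m$. Draw phases $\theta_{t,l}\in[0,2\pi)$ and indices $J_{t,i}\in\{1,\dots,N\}$ independently and uniformly. The key bits are $s_{t,i}=(-1)^{J_{t,i}}$.

**Progress and gates.** With $\vartheta_{t,l}=\sqrt{d_0/\gamma}\,z_{t,l}+\theta_{t,l}$, define
$$P_t=\frac A{d_0}\sum_l\sin\vartheta_{t,l},\qquad V_t=\frac1{d_0}\sum_l\sin^2\vartheta_{t,l},\qquad\nu_t=P_t^2+16V_t-8,$$
$$\sigma_t=\Gamma(\nu_t-2),\qquad\Delta_t=\sum_{t'<t}(1-\sigma_{t'})^2+\sigma_t^2,\qquad G_t=1-\Gamma(5\Delta_t).$$
The gate $G_t$ is supported in the closed set $\{\Delta_t\le1/5\}$. These sets are pairwise disjoint, because $\sigma^2+(1-\sigma)^2\ge1/2$. Differentiation gives
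$$\|\nabla P_t\|^2=\frac{A^2(1-V_t)}\gamma,\qquad\|\nabla V_t\|\le\frac2A\|\nabla P_t\|. \tag{8}$$
If $\sigma_t<1$, then $\nu_t<3$. This forces $|P_t|\le4$ and $V_t\le3/4$.

**Keys.** Let $f_i^-=\beta\sin(\omega y_i)$ and $f_i^+=\beta\cos(\omega y_i)$. Define
$$k_t=\frac1m\sum_{i=1}^m\Big[\chi\Big(-\frac{s_{t,i}f_i^-}\gamma\Big)+\chi\Big(-\frac{s_{t,i}f_i^+}\gamma\Big)\Big],\qquad K_t=\Gamma(8k_t-6).$$
At most one of $|f_i^-|$ and $|f_i^+|$ is at most $\gamma$. So each bracket lies in $[0,1]$, and its values for $s_{t,i}=1$ and $s_{t,i}=-1$ add up to at most $1$.

**Scores.** Split the bags of each class into $m$ groups as evenly as possible. Instance $j$ of a positive or negative bag in group $i$ has the respective score
$$\phi^+_{i,j}=\tfrac12+(-1)^jf_i^++\gamma\sum_tG_t\mathbf 1[J_{t,i}=j],$$
$$\phi^-_{i,j}=\tfrac12+(-1)^jf_i^-+\gamma\sum_tG_t\mathbf 1[J_{t,i}=j]+H,$$
where
$$H=\gamma\sum_tP_t\big[3000\,\Gamma(\nu_t-1)+\eta G_tK_t\big].$$

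**Lemma 5.** *All scores are within $c/64$ of $1/2$. Their gradients and Hessians are bounded in norm by an absolute constant $A_0\ge1$.*

*Proof.* The first claim follows from $|H|\le3001A\gamma T\le c/256$, $\gamma\le c/256$ and $\beta=c/128$.

Call a function *regular* if its value, gradient and Hessian are $O(1)$, $O(\gamma^{-1/2})$ and $O(\gamma^{-1})$, with absolute constants. Regularity is preserved by sums and products of two functions, and by composition with a fixed smooth function. Hence $P_t,V_t,\nu_t$ and $\sigma_t$ are regular.

The gradient of $k_t$ is $O(\omega/(\gamma\sqrt m))$, and its diagonal Hessian is $O(\omega^2/(\gamma^2m))$. Since $\omega^2\le\gamma m$, both $k_t$ and $K_t$ are regular.

The function $\Delta_t$ has a block-diagonal Hessian of norm $O(1/\gamma)$ and a gradient of norm $O(\sqrt{\Delta_t/\gamma})$. Since $G_t$ vanishes when $\Delta_t\ge1/5$, it is regular. By disjointness of supports, each sum involving the gates is $\gamma$ times a regular function.

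The remaining part of $H$ is a sum over separate blocks. It has Hessian $O(1)$ and gradient $O(\sqrt{\gamma T})=O(1)$. Finally, the first two derivatives of $f_i^\pm$ are bounded by $1$. ∎

### C.2. Unfinished points have large gradients

**Lemma 6.** *If $\sigma_T(w)<1$, then for all $a$ and $b$,*
$$\|\nabla\Phi(w,a,b)\|\ge\frac{c\beta}{100}\min\{m^{-1/2},\sqrt\gamma\}.$$

*Proof.* We may assume $|\partial_a\Phi|,|\partial_b\Phi|\le c/32$, since otherwise the claim holds. With $\alpha=q'(c+M_2-M_1)$,
$$\nabla_w\Phi=\hat{\mathbb E}_-[(\alpha+2(h-b))\nabla h]-\hat{\mathbb E}_+[(\alpha-2(h-a))\nabla h].$$
By Lemma 5 and (1), both scalar coefficients are within $c/8$ of $c$. Each group holds a fraction between $1/(2m)$ and $2/m$ of its class. Writing $h_i^\pm$ for the pooled scores of group $i$, we get
$$\nabla_w\Phi=\sum_i(\mu_i^-\nabla h_i^--\mu_i^+\nabla h_i^+),\qquad\frac c{4m}\le\mu_i^\pm\le\frac{4c}m,\qquad\frac c2\le\sum_i\mu_i^\pm\le2c .$$
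Let $\mu=\sum_i\mu_i^-$, and let $E_i^\pm$ be the softmax average of $(-1)^j$ in the corresponding bag. Then
$$\nabla_w\Phi=\mu\nabla H+\sum_i\big(\mu_i^-E_i^-\nabla f_i^--\mu_i^+E_i^+\nabla f_i^+\big)+\gamma\sum_{t'}\varrho_{t'}\nabla G_{t'} \tag{9}$$
for some numbers with $|\varrho_{t'}|\le2c$. Let $t$ be the first index with $\sigma_t<1$.

*Case 1: $\sigma_t>0$ or $K_t=1$.* By (9), $\nabla_{z_t}\Phi=\gamma(X\nabla P_t+Y\nabla\nu_t)$, where
$$X=\mu\big[3000\,\Gamma(\nu_t-1)+\eta G_tK_t\big],\qquad Y=3000\mu P_t\Gamma'(\nu_t-1)+Z,$$
$$Z=\sum_{t'}(\mu\eta K_{t'}P_{t'}+\varrho_{t'})\frac{\partial G_{t'}}{\partial\nu_t}.$$
At most one term of $Z$ is non-zero. In that term, $|P_{t'}|\le4$ and $|\partial G_{t'}/\partial\nu_t|\le40$. Hence $|Z|\le160c$ and $|Y|\le50000c$.

We have $\nabla\nu_t=2P_t\nabla P_t+16\nabla V_t$ and $2P_tY\ge-8|Z|$. With (8), this gives
$$\|\nabla_{z_t}\Phi\|\ge\gamma\|\nabla P_t\|\Big(X-8|Z|-\frac{32|Y|}A\Big)\ge\gamma\|\nabla P_t\|\Big(X-8|Z|-\frac{c\eta}4\Big).$$
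If $\sigma_t>0$, then $\nu_t>2$, so $X\ge1500c$. If $\sigma_t=0$ and $K_t=1$, then $\Delta_t=0$, so $G_t=1$, $Z=0$ and $X\ge c\eta/2$. In both situations the last bracket is at least $c\eta/4$. Since $\|\nabla P_t\|\ge A/(2\sqrt\gamma)$, we obtain $\|\nabla_{z_t}\Phi\|\ge c\sqrt\gamma$.

*Case 2: $\sigma_t=0$ and $K_t<1$.* Now $G_t=1$, the other gates vanish, and $k_t<7/8$. More than $m/8$ of the brackets in $k_t$ are therefore below $1$. Fix such an index $i$.

For either class, write $s=s_{t,i}$ and $u=-sf_i^\pm/\gamma$, so that $u\notin[1/4,3/4]$. Up to a common shift, the scores in the bag are:

- $\gamma(1-u)$ for instance $J_{t,i}$;
- $-\gamma u$ for the other instances with $(-1)^j=s$;
- $\gamma u$ for the instances with $(-1)^j=-s$.

If $u<1/4$, all instances of sign $-s$ lie at least $\gamma/2$ below the maximum. If $u>3/4$, the same holds for sign $s$. The losing sign has softmax mass at most $Ne^{-\gamma/(2\tau)}\le N^{-2}\le1/4$. Hence $|E_i^\pm|\ge1/2$. Moreover, $E_i^\pm$ has the sign of $f_i^\pm$ whenever $|f_i^\pm|\ge\gamma$.

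By (9), $\partial_{y_i}\Phi=\mu\,\partial_{y_i}H+\beta\omega W_i$, where
$$W_i=\mu_i^-E_i^-\cos(\omega y_i)+\mu_i^+E_i^+\sin(\omega y_i).$$
If both $|f_i^\pm|\ge\gamma$, the two terms have the same sign, so $|W_i|\ge c/(8m)$. Otherwise one trigonometric factor has absolute value below $0.01$ and the other above $0.99$. Then
$$|W_i|\ge\Big(\frac{0.99}8-0.04\Big)\frac cm\ge\frac c{16m}.$$
On the other hand,
$$|\mu\,\partial_{y_i}H|\le2c\cdot4\gamma\eta\cdot16\cdot\frac{8\beta\omega}{m\gamma}=\frac{c\beta\omega}{32m}.$$
So $|\partial_{y_i}\Phi|\ge c\beta\omega/(32m)$ for more than $m/8$ indices. This gives $\|\nabla_y\Phi\|\ge c\beta\omega/(100\sqrt m)$, which is the claimed bound. ∎

### C.3. Finishing requires many evaluations

**Lemma 7.** *Let $m\ge\max\{500,52\ln N\}$ and $Q=\lfloor Nm/1000\rfloor$. If $d_0$ is large enough, any algorithm with at most $QT/2-1$ evaluations outputs a point with $\sigma_T=0$ with probability at least $7/10$.*

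*Proof.* Condition on the random seed of the algorithm. Count its output as one more query, and follow it by dummy queries.

We define a simulated run with phases $t=1,\dots,T$. In phase $t$, queries are answered from the *truncated scores*, in which $\sigma_{t'}$ and $\Gamma(\nu_{t'}-1)$ are replaced by $0$ for all $t'\ge t$. This also sets $G_{t'}=0$ for $t'>t$. The phase ends after $Q$ queries, or immediately after a query with $k_t\ge3/4$. In the latter case we call the phase *short*.

If $k_t<3/4$ at a query, then $K_t$ vanishes nearby. The answer for instance $j$ in group $i$ is then determined by the parameters of earlier stages and the bit $\mathbf 1[J_{t,i}=j]$. Hence all query points of phase $t$, including the last, are independent of $\theta_t,\dots,\theta_T$. Also, the history before phase $t$ is independent of $J_t$.

*The simulation is faithful.* For fixed $w$, the law of $\nu_{t'}(w)$ does not depend on $w$, and it concentrates at $0$ as $d_0\to\infty$. Choose $d_0$ so that $\Pr(\nu_{t'}(w)\ge1)\le1/(10QT^2)$. With probability at least $9/10$, every query in every phase $t$ has $\nu_{t'}<1$ for all $t'\ge t$. On this event, the true and truncated scores agree near each query. The real and simulated runs then coincide through phase $T$, and all these queries have $\sigma_T=0$.

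*Each phase is short with probability at most $1/10$.* Condition on the parameters of the earlier stages. Consider $Q$ queries answered as in phase $t$, but with $K_t$ replaced by $0$. This run chooses the same queries as phase $t$ until that phase ends. Its answers give no information on $J_t$ beyond the bits $\mathbf 1[J_{t,i}=j]$, which we include in the history.

Call group $i$ *exposed* once $J_{t,i}$ has been queried, or once more than $N/10$ distinct indices of the group have been queried. At most $10Q/N\le m/100$ groups are exposed in the second way.

A query to an unexposed group hits $J_{t,i}$ with conditional probability at most $2/N$. The expected number of such hits is thus at most $m/500$. By Markov's inequality, there are at most $m/25$ of them with probability at least $19/20$. In that case at most $m/20$ groups are ever exposed.

Given the history before a query, the indices $J_{t,i}$ are independent. For an unexposed group, $J_{t,i}$ is uniform over at least $9N/10$ positions, so each value of $s_{t,i}$ has probability at most $5/9$. Its bracket in $k_t$ therefore has conditional mean at most $5/9$.

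If at most $m/20$ groups are exposed, the conditional mean of $k_t$ is below $0.61$. Hoeffding's inequality then bounds the conditional probability of $k_t\ge3/4$ by $e^{-m/26}$. So the phase is short with probability at most
$$\frac1{20}+Qe^{-m/26}\le\frac1{20}+\frac m{1000}e^{-m/52}\le\frac1{10}.$$

*Conclusion.* If all phases end before the output query, more than $T/2$ of them are short. By Markov's inequality this has probability at most $1/5$. Otherwise the output is a query in some phase, and it has $\sigma_T=0$ whenever the simulation is faithful. The total failure probability is at most $3/10$. ∎

### C.4. Choice of parameters

Replace each score $\phi(w)$ by $\phi(w/A_0)$. By Lemma 5, Assumption 1 then holds with $C=L=1$. Put $g_0=c\beta/(100A_0)$ and
$$\gamma=\max\Big\{6\tau\ln N,\ \frac{4\epsilon^2}{g_0^2}\Big\},\qquad m=\min\Big\{\frac n2,\ \Big\lfloor\frac{g_0^2}{4\epsilon^2}\Big\rfloor\Big\}.$$
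For small $c_0$, the hypotheses of Theorem 2 imply $\gamma\le c_1$ and $m\ge\max\{500,52\ln N\}$.

By Lemma 6, every point with $\sigma_T(w/A_0)=0$ has gradient norm at least $g_0\min\{m^{-1/2},\sqrt\gamma\}\ge2\epsilon$. After decreasing $c_0$ if needed,
$$\frac{QT}2-1\ge c_0\frac{N\min\{n,\epsilon^{-2}\}}{\epsilon^2+\tau\ln N}.$$
By Lemma 7, the algorithm succeeds with probability at most $3/10$ on the random problem. Some fixed choice of $(\theta,J)$ therefore has success probability at most $3/10$. ∎

## D. Proof of Proposition 1

Keep an anchor $\bar w$ at which all instances have been evaluated. Let $\bar h_i$ and $\bar\Psi$ be computed by exact pooling of the scores linearized at $\bar w$, without clipping. Set
$$r=\min\Big\{\frac\epsilon{64L},\ \sqrt{\frac{\tau\epsilon}{112CL}}\Big\}.$$
On $\mathbb B(\bar w,r)$, the score errors are at most $Lr^2/2$ and the errors in their gradients are at most $Lr$. The softmax weights consequently differ by at most $Lr^2/\tau$ in $\|\cdot\|_1$. Thus $|\bar h_i-h_i|\le Lr^2/2$ and $\|\nabla\bar h_i-\nabla h_i\|\le Lr+CLr^2/\tau$. Since $\tau\le1$, Lemma 2 gives
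$$\|\nabla\bar\Psi-\nabla\Psi\|\le8Lr+\frac{14CLr^2}\tau\le\frac\epsilon4\qquad\text{on }\mathbb B(\bar w,r).$$

The method starts with $\bar w=w$ and repeats the following step. If $\|w-\bar w\|>r$, it moves the anchor to $w$. It then computes $g=\nabla\bar\Psi(w)$. If $\|g\|\le\epsilon/2$ it stops, and otherwise it sets $w\leftarrow w-g/(2L_\tau)$.

By $L_\tau$-smoothness, each move lowers $\Psi$ by at least
$$\frac{\|g\|^2-\epsilon\|g\|/4}{2L_\tau}-\frac{\|g\|^2}{8L_\tau}\ge\frac{\|g\|^2}{8L_\tau}.$$
This is at least $\epsilon/8$ times the length of the move. Since $\Psi\in[0,3]$, there are at most $96L_\tau/\epsilon^2$ moves, and their total length is at most $24/\epsilon$. The method therefore uses at most $1+24/(\epsilon r)$ anchors.

At termination, $\|\nabla\Psi(w)\|\le3\epsilon/4$. One more pass computes $a=M_1(w)$ and $b=M_2(w)$, and (1) shows that $(w,a,b)$ is $\epsilon$-stationary. Each anchor costs at most $nN$ evaluations and each move costs $O(nNd)$ operations, which gives the stated bounds. ∎
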